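\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[numbers,sort]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Replace Only the Model Noise: A Corrected Statement\\ and a Short Proof of Accuracy on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracies of trained classifiers on two test sets often fall on a line after a probit transform.
The main theorem of Nguyen, Ilharco, Wortsman, Oh and Schmidt (2022) derives such a line, and a formula for the limiting accuracy, from the Berry--Esseen theorem.
We show that this theorem is false as stated, so it has no proof at its printed strength.
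The formula omits part of the variance, and the line can fail for non-Gaussian test noise.
We then give a short, self-contained proof of a corrected theorem.
The proof keeps the test point and replaces only the contribution of the model noise by a Gaussian, which puts all coordinates on one scale.
It determines the accuracy to order $n^{-1/2}$ for all noise laws with bounded absolute third moments.
It also recovers the line, with the original slope and rate, when the test noise is Gaussian or the training signal is spread over the coordinates.
The condition on the signal is necessary for that rate to hold for all noise laws.
\end{abstract}

\section{Introduction}

Classifiers trained on a common distribution tend to respond to distribution shift in a regular way. On probit axes, their accuracies on two test sets are close to collinear across architectures and sample sizes \cite{miller}. To account for this, Nguyen et al.\ \cite{nguyen} study a linear classifier trained on $n$ samples in dimension $d$, with $n/d\to\alpha^2$. In the notation of Section~\ref{sec:setup}, their Theorem~1 asserts that
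\begin{align}
\lim_{d\to\infty}\Acc_j&=\Phi\Big(\cos(\theta_j,\theta)\,\frac{\rho_j\rho\alpha}{\xi}\Big),\qquad j=1,2,\label{eq:oldlim}\\
\Phi^{-1}(\Acc_2)&=\frac{\cos(\theta_2,\theta)\rho_2}{\cos(\theta_1,\theta)\rho_1}\,\Phi^{-1}(\Acc_1)+O\Big(\frac{e^{cn/d}}{\sqrt n}\Big),\label{eq:oldline}
\end{align}
the second claim being subject to a third-moment condition. Their argument is brief because the Berry--Esseen theorem does the analytic work.

In this paper, we look for the simplest complete argument. This raises three questions: ($i$) Are the two claims true? ($ii$) How little machinery proves the true statement? ($iii$) Is any added hypothesis really needed?

The first answer is no, for both claims. Up to scaling, the margin of the classifier is a constant plus three terms: one linear in the test noise, one linear in the model noise, and one bilinear. The normalization in \cite[Appendix~F.1]{nguyen} counts only the variance of the bilinear term. But the term linear in the test noise has the same order, and it need not be close to Gaussian. Its variance invalidates \eqref{eq:oldlim}, and its shape can invalidate \eqref{eq:oldline}. What we prove is therefore a corrected theorem and not the printed one.

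The omitted term also suggests the simplification. It is the reason why the summands of the margin can have very different sizes, so we leave it in place and approximate only the rest. Every coordinate then contributes on the scale $d^{-1/2}$. Two Taylor estimates and a smoothing step, all proved below, give the full rate without citing any central limit theorem.

Finally, the passage from our general formula to the line \eqref{eq:oldline} needs a condition on the training signal or on the test noise. We show that our condition on the signal cannot be weakened.

\paragraph{Paper outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:analysis} states the corrected theorem, the counterexamples and the matching lower bound. Section~\ref{sec:conclusion} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background \& Related Work}\label{sec:related}

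\paragraph{Linear trends.} Miller et al.\ \cite{miller} documented the probit line and analyzed it for Gaussian data, where a fixed linear classifier has an explicit accuracy. That identity underlies our first counterexample. The model of a trained classifier used here, and the slope of the line, are due to Nguyen et al.\ \cite{nguyen}.

\paragraph{High-dimensional classification.} For Gaussian data, the asymptotic error of the nearest-mean rule is classical; see Raudys \cite{raudys} and Watanabe et al.\ \cite{watanabe}. Our corrected limit is a formula of this kind, and we do not claim it as new. The closest non-Gaussian result we know is that of Mai and Liao \cite{mai}. For regularized empirical risk minimization with a fixed number of informative factors and bounded fourth moments, they show that the limiting score is a Gaussian plus a non-Gaussian linear term. Equation~\eqref{eq:general} below expresses the same phenomenon in a simpler model, with a rate and for an arbitrary signal direction.

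\paragraph{Normal approximation.} Vershynin \cite{vershynin} gives recent self-contained accounts of two proofs of the Berry--Esseen theorem for non-identically distributed summands, the form relevant to \cite{nguyen}. The Fourier proof expands logarithms of characteristic functions and treats two frequency ranges separately. The other proof solves Stein's equation and inducts on the number of summands. Our argument needs none of these steps. Its tools are nevertheless classical: Esseen's smoothing inequality \cite{esseen}, symmetrization and telescoping of characteristic functions (see \cite[Chapter~XVI]{feller} and \cite[Chapter~V]{petrov}), and Lindeberg's replacement of one variable at a time \cite{lindeberg}. The saving comes from the choice of the variable with which the margin is compared.

\section{Problem Setup}\label{sec:setup}

\textbf{Model.} Let $\theta,\theta_1,\theta_2\in\mathbb R^d$ be nonzero, and let $\rho,\rho_1,\rho_2,\xi>0$. A \emph{noise vector} is a random vector in $\mathbb R^d$ whose entries are independent, with mean zero and variance one. The entries may have different laws, and these may depend on $n$ and $d$.

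\begin{asmp}[Test data]\label{a:data}
A sample from test distribution $j\in\{1,2\}$ consists of a uniform sign $Y$ and $X=Y\theta_j+(\|\theta_j\|/\rho_j)z^{(j)}$, where $z^{(j)}$ is a noise vector independent of $Y$.
\end{asmp}

\begin{asmp}[Trained model]\label{a:model}
The classifier is $\hat\theta=\theta+\big(\xi\|\theta\|/(\rho\sqrt n)\big)z$, where $z$ is a noise vector independent of the test sample.
\end{asmp}

\begin{asmp}[Third moments]\label{a:moment}
There is a constant $\kappa$ such that $\E|\zeta|^3\le\kappa$ for every entry $\zeta$ of $z$, $z^{(1)}$ and $z^{(2)}$.
\end{asmp}

These are the assumptions of \cite{nguyen}, with independence made explicit and with the absolute values that the Berry--Esseen theorem requires (see Remark~2).

\textbf{Evaluation.} We set $\Acc_j=\Pp\{\mathrm{sign}\ip{X}{\hat\theta}=Y\}$ under test distribution $j$, with any rule for ties. As in the proof in \cite{nguyen}, the probability is over both the classifier and the test sample. In the \emph{proportional regime}, $d\to\infty$ and $n/d\to\alpha^2$ with $0<\alpha<\infty$, while $\rho,\rho_j,\xi$ and $\cos(\theta_j,\theta)$ stay fixed.

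\textbf{Notation.} Let $\Phi$ be the standard normal distribution function, and put
\[
u=\frac{\theta}{\|\theta\|},\qquad
\lambda=\frac{\rho}{\xi}\sqrt{\frac nd},\qquad
m_j=\rho_j\cos(\theta_j,\theta),\qquad
N_j=Y\ip{u}{z^{(j)}}.
\]
The exposure of the training signal to non-Gaussian test noise is measured by
\[
\delta_j=\sum_{k:\ z^{(j)}_k\text{ is not Gaussian}}|u_k|^3\ \le\ \|u\|_3^3\ \le\ \max_k|u_k|.
\]

\section{Analysis of the Binary Classification Model}\label{sec:analysis}

\subsection{Accuracy on the Line after Correction}

\begin{thm}[Corrected accuracy on the line]\label{thm:main}
Under Assumptions~\ref{a:data}--\ref{a:moment}, the following hold for all $n,d\ge1$, with constants depending only on $\kappa,\rho_1,\rho_2$:
\begin{align}
\Acc_j&=\E\,\Phi\big(\lambda(m_j+N_j)\big)+O\Big(\frac{1+\lambda}{\sqrt d}\Big),\label{eq:general}\\
\Acc_j&=\Phi\Big(\frac{\lambda m_j}{\sqrt{1+\lambda^2}}\Big)+O(\varepsilon_j),
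\qquad \varepsilon_j:=\frac{1+\lambda}{\sqrt d}+\lambda^3\delta_j.\label{eq:gauss}
\end{align}
If $m_1\ne0$ and $\varepsilon_1,\varepsilon_2$ are below a sufficiently small constant, then
\begin{equation}\label{eq:line}
\Phi^{-1}(\Acc_2)=\frac{\cos(\theta_2,\theta)\rho_2}{\cos(\theta_1,\theta)\rho_1}\,\Phi^{-1}(\Acc_1)
+O\Big(\varepsilon_2+\Big|\frac{m_2}{m_1}\Big|\varepsilon_1\Big).
\end{equation}
In the proportional regime, if $\delta_j\to0$, then
\begin{equation}\label{eq:lim}
\lim_{d\to\infty}\Acc_j=\Phi\Big(\cos(\theta_j,\theta)\,\frac{\rho_j\rho\alpha}{\sqrt{\xi^2+\rho^2\alpha^2}}\Big).
\end{equation}
For \eqref{eq:lim}, uniform integrability of the squared noise entries can replace Assumption~\ref{a:moment}.
\end{thm}

The proof is in Appendix~\ref{sec:mainproof}. Equation~\eqref{eq:general} needs no condition on $\theta$, and deleting $N_j$ from it produces exactly the printed formula \eqref{eq:oldlim}.

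\noindent\emph{Remark 1. Recovering the original line.} Suppose that $\delta_1,\delta_2=O(d^{-1/2})$. This holds for every $\theta$ if the test noise is Gaussian. It holds for every noise law if $\|u\|_3^3=O(d^{-1/2})$, for instance if all $|u_k|=O(d^{-1/2})$. For fixed $\rho$ and $\xi$ we then have
\[
\varepsilon_j=O\Big(\frac{1+(n/d)^2}{\sqrt n}\Big).
\]
So \eqref{eq:line} gives \eqref{eq:oldline} in the proportional regime, with a polynomial in place of the exponential factor. The slope is unchanged and depends on neither $n$ nor $\xi$.

\noindent\emph{Remark 2. Why a tail condition is needed.} In \cite{nguyen}, the limit is asserted from variances alone, and the third moments are printed without absolute values. Neither condition determines the limit. Take Gaussian test noise, and let each $z_k$ equal $\pm d$ with probability $1/(2d^2)$ each and $0$ otherwise. All signed third moments vanish, and $\hat\theta=\theta$ with probability at least $1-1/d$. Hence $\Acc_j\to\Phi(m_j)$, whereas Gaussian $z$ gives \eqref{eq:lim}. Uniform integrability excludes this example and still allows any fixed noise law of variance one.

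\subsection{Both Printed Claims Can Fail}

\begin{thm}[Counterexamples]\label{thm:counter}
Let $\theta_1=\theta_2=\theta$, $\rho=\xi=\rho_1=1$ and $\rho_2=2$.
\begin{enumerate}[label=(\alph*),itemsep=0em,topsep=0em]
\item If all noise is Gaussian and $n=4d$, then \eqref{eq:oldlim} is false.
\item If all noise entries are uniform signs, $\theta=(1,0,\dots,0)$ and $n=d$, then \eqref{eq:oldline} is false, even with its error term replaced by $o(1)$.
\end{enumerate}
\end{thm}

Both examples satisfy Assumptions~\ref{a:data}--\ref{a:moment}. In the first, the printed limit exceeds the accuracy of every linear classifier. Appendix~\ref{sec:counterproof} has the calculations.

\subsection{The Condition on the Signal Is Sharp}

\begin{thm}[Lower bound]\label{thm:sharp}
There are absolute constants $c_0,C_0>0$ with the following property. Take any nonzero $\theta\in\mathbb R^d$, the parameters in the first sentence of Theorem~\ref{thm:counter}, $n=d$, and Gaussian $z$. Then there is a test noise law, shared by both test distributions and satisfying Assumption~\ref{a:moment} with $\kappa=5$, for which
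\[
2\Phi^{-1}(\Acc_1)-\Phi^{-1}(\Acc_2)\ \ge\ c_0\|u\|_3^3-C_0d^{-1/2}
\qquad\text{whenever } d\ge C_0.
\]
\end{thm}

The proof is in Appendix~\ref{sec:sharpproof}. The predicted slope here is $2$. Together with Remark~1, this shows that a sequence of training signals satisfies \eqref{eq:oldline} for all admissible test distributions and models in the proportional regime if and only if $\|u\|_3^3=O(d^{-1/2})$.

\section{Conclusion}\label{sec:conclusion}

Replacing only the contribution of the model noise gives a short route to the accuracy in the model of \cite{nguyen}. When the remaining test noise is close to Gaussian along $\theta$, the original line is correct. The position of a classifier on that line changes: $\xi$ must be replaced by $\sqrt{\xi^2+\rho^2\alpha^2}$.

\subsection{Limitations}
Our claim of simplicity concerns complete proofs. If the Berry--Esseen theorem is taken for granted, the case of small $\|u\|_3^3$ follows more briefly by repeating the argument of \cite{nguyen} with the right variance, although this does not give \eqref{eq:general}. We have not re-examined the mixing and filtering theorems of \cite{nguyen}, which use its Theorem~1 only through the slope. Its experiments are unaffected.

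\subsection{Future Research Directions}
Our proof uses independence of the coordinates to factor characteristic functions. It would be useful to find an equally short argument for correlated features.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Write $\Kol(A,B)=\sup_y|\Pp(A\le y)-\Pp(B\le y)|$. We begin with the classical smoothing inequality and include its standard proof.

\begin{lem}[Esseen]\label{lem:smooth}
Let $A,B$ have characteristic functions $\varphi,\psi$, and let $B$ have a $1$-Lipschitz distribution function. For every $T>0$,
\[
\Kol(A,B)\le 2I+\frac{24}{T},\qquad I:=\frac1\pi\int_{-T}^{T}\frac{|\varphi(t)-\psi(t)|}{|t|}\,dt.
\]
\end{lem}

\begin{proof}
Let $\Delta(y)=\Pp(A\le y)-\Pp(B\le y)$ and $D=\sup|\Delta|$. Take an independent $U$ with density $(1-\cos y)/(\pi y^2)$. Its characteristic function is $(1-|t|)_+$, and $p:=\Pp(|U|\le6)\ge1-4/(6\pi)>3/4$. The inversion formula for $A+U/T$ and $B+U/T$ bounds every increment of $y\mapsto\E\Delta(y-U/T)$ by $I$ in absolute value. This function vanishes at $-\infty$, so it is itself bounded by $I$. Since $\Delta(y)+y$ is nondecreasing, for either sign we have
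\[
I\ \ge\ \pm\,\E\,\Delta\Big(y+\frac{\pm6-U}{T}\Big)\ \ge\ p\Big(\pm\Delta(y)-\frac{12}{T}\Big)-(1-p)D.
\]
The supremum over $y$ and the sign gives $I\ge D/2-12/T$.
\end{proof}

\paragraph{Step 1: The comparison.} Fix $j$ and condition on $Y$. All bounds will hold for both values of $Y$, and hence also after averaging. Put $\mu=\rho_j\theta_j/\|\theta_j\|$ and $x=\mu+Yz^{(j)}$. The entries of $x$ and $z$ are independent, and
\[
\E x_k^2=1+\mu_k^2,\qquad \E|x_k|^3,\ \E|z_k|^3\le K:=(\rho_j+\kappa^{1/3})^3,\qquad K\ge1.
\]
With $G$ an independent standard Gaussian, define
\[
A=\lambda\ip{u}{x}+\frac{\ip{z}{x}}{\sqrt d},\qquad B=\lambda\ip{u}{x}+G.
\]
The margin $Y\ip{X}{\hat\theta}$ is a positive multiple of $A$, so the accuracy lies between $\Pp(A>0)$ and $\Pp(A\ge0)$. The variable $B$ has density at most $1$, and $\Pp(B>0)=\E\Phi(\lambda(m_j+N_j))$. Thus \eqref{eq:general} follows from
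\begin{equation}\label{eq:kol}
\Kol(A,B)=O\big((1+\lambda)/\sqrt d\big).
\end{equation}

\paragraph{Step 2: Two Taylor estimates.} Let $T=\sqrt d/(3K^2)$, $|t|\le T$ and $h=t/\sqrt d$. The characteristic functions of $A$ and $B$ at $t$ are $\varphi=\prod_k\varphi_k$ and $\psi=\prod_k\psi_k$, where
\[
\varphi_k=\E\big[e^{it\lambda u_kx_k}\,e^{ihz_kx_k}\big],\qquad
\psi_k=\E\big[e^{it\lambda u_kx_k}\big]\,e^{-h^2/2}.
\]

First, all factors obey one bound, whatever the size of $u_k$. Let $z_k'$ be an independent copy of $z_k$. Average over $z_k$ first, then use Cauchy--Schwarz and $\cos y\le1-y^2/2+|y|^3/6$:
\[
|\varphi_k|^2\le\E\,\big|\E[e^{ihz_kx_k}\mid x_k]\big|^2
=\E\cos\big(hx_k(z_k-z_k')\big)
\le1-h^2+\tfrac43K^2|h|^3\le1-\tfrac12h^2.
\]
Therefore $|\varphi_k|\le e^{-h^2/4}$, and clearly $|\psi_k|\le e^{-h^2/4}$ too.

Second, corresponding factors are close. Expanding $e^{ihz_kx_k}$ and $e^{-h^2/2}$ to second order gives
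\[
\varphi_k-\psi_k=\frac{h^2}{2}\,\E\big[e^{it\lambda u_kx_k}(1-x_k^2)\big]+O(|h|^3).
\]
Since $|e^{iy}-1|\le|y|$ and $\E(1-x_k^2)=-\mu_k^2$, the expectation on the right has modulus at most $\mu_k^2+2K\lambda|tu_k|$.

Now telescope the products, using $|h|\le1$, $\sum_k\mu_k^2=\rho_j^2$ and $\sum_k|u_k|\le\sqrt d$:
\[
|\varphi-\psi|\le e^{-(d-1)h^2/4}\sum_k|\varphi_k-\psi_k|
=O\Big(\frac{t^2}{d}+\frac{(1+\lambda)|t|^3}{\sqrt d}\Big)\,e^{-t^2/4}.
\]
Lemma~\ref{lem:smooth} gives \eqref{eq:kol}, and with it \eqref{eq:general}.

\paragraph{Step 3: The line.} For each $y$, we have $\Pp(B\le y)=\E F(Yz^{(j)})$, where $F(w)=\Phi(y-\lambda m_j-\lambda\ip{u}{w})$. This function is already smooth, with $|\partial_k^3F|=O(\lambda^3|u_k|^3)$. Replace the non-Gaussian entries of $Yz^{(j)}$ by independent standard Gaussians, one at a time. The first two moments agree, so by Taylor's theorem replacing entry $k$ changes $\E F$ by $O(\lambda^3|u_k|^3)$. After the last replacement, $\ip{u}{w}$ is standard Gaussian. With \eqref{eq:kol}, this yields
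\begin{equation}\label{eq:kolgauss}
\Kol\big(A,\ \lambda m_j+\sqrt{1+\lambda^2}\,G\big)=O(\varepsilon_j).
\end{equation}
This proves \eqref{eq:gauss}, and \eqref{eq:lim} follows because $\lambda\to\rho\alpha/\xi$.

The argument of $\Phi$ in \eqref{eq:gauss} lies in $[-\rho_j,\rho_j]$. For small $\varepsilon_j$, the accuracy thus lies in $[\Phi(-\rho_j-1),\Phi(\rho_j+1)]$, where $\Phi^{-1}$ is Lipschitz. Hence
\[
\Phi^{-1}(\Acc_j)=\frac{\lambda m_j}{\sqrt{1+\lambda^2}}+O(\varepsilon_j).
\]
Subtracting $m_2/m_1$ times the case $j=1$ from the case $j=2$ proves \eqref{eq:line}.

\paragraph{The limit without third moments.} Suppose only that the squared noise entries are uniformly integrable. Fix $0<\eta<1/2$, and choose $R$ with $\E[\zeta^2\mathbf 1_{|\zeta|>R}]\le\eta^2$ for every entry $\zeta$. The centered version of $\zeta\mathbf 1_{|\zeta|\le R}$ is within $\eta$ of $\zeta$ in $L^2$. Rescaling it to variance one gives $\tilde\zeta$ with $\|\zeta-\tilde\zeta\|_{L^2}\le2\eta$ and $|\tilde\zeta|\le4R$.

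Make this replacement in every non-Gaussian entry. The new noise satisfies Assumption~\ref{a:moment} and $\delta_j$ does not increase, so \eqref{eq:kolgauss} holds for the new margin $\tilde A$ with error $o(1)$. Both inner products in
\[
A-\tilde A=\ip{\lambda u+z/\sqrt d}{x-\tilde x}+\ip{z-\tilde z}{\tilde x}/\sqrt d
\]
are sums of independent centered terms, so $\E(A-\tilde A)^2=O(\eta^2)$ uniformly in $d$. By Chebyshev's inequality, $|A-\tilde A|\le\sqrt\eta$ outside an event of probability $O(\eta)$. Every limit point of $\Acc_j$ is therefore within $O(\sqrt\eta)$ of the right side of \eqref{eq:lim}, with a constant independent of $R$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:counterproof}

(a) With Gaussian test noise, every fixed $\hat\theta\neq0$ has accuracy $\Phi(\rho_1\cos(\theta_1,\hat\theta))\le\Phi(1)$ on the first test distribution. Hence $\Acc_1\le\Phi(1)$, while \eqref{eq:oldlim} asserts that $\Acc_1\to\Phi(2)$.

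(b) Here $\lambda=1$, $m_j=j$, and $N_j$ is a uniform sign. By \eqref{eq:general},
\[
\Acc_1\to\tfrac12\big(\Phi(0)+\Phi(2)\big)<0.74<\Phi(0.65),\qquad
\Acc_2\to\tfrac12\big(\Phi(1)+\Phi(3)\big)>0.9195>\Phi(1.4).
\]
So $\Phi^{-1}(\Acc_2)-2\Phi^{-1}(\Acc_1)$ has a limit greater than $0.1$, while \eqref{eq:oldline} asserts that it tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharpproof}

Put $\gamma=\|u\|_3^3\le1$. Take standard Gaussians $G_k$ and Poisson variables $P_k$ of mean $|u_k|^3/2$, all independent. Let the test noise have entries
\[
w_k=G_k\sqrt{1-|u_k|/2+P_k/u_k^2},
\]
with $w_k=G_k$ if $u_k=0$. They are symmetric and have variance one. Since $\E P_k^{3/2}\le\E P_k^2\le|u_k|^3$, they satisfy $\E|w_k|^3\le2\sqrt2\,\E|G_k|^3<5$.

Given the $P_k$, the variable $N_j$ is centered Gaussian with variance $1-\gamma/2+P$, where $P=\sum_kP_k$ is Poisson with mean $\gamma/2$. Define
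\[
q_\ell=\Phi\big((2-\gamma/2+\ell)^{-1/2}\big),\qquad g(q)=\Phi\big(2\Phi^{-1}(q)\big).
\]
The main terms in \eqref{eq:general} are then $p_1=\E q_P$ and $p_2=\E g(q_P)$, and both lie in $[1/2,\Phi(2)]$.

The function $g$ is strictly concave on $[1/2,1)$, because $g'(\Phi(y))=2e^{-3y^2/2}$. The law of $q_P$ has mass at least $\gamma/4$ at each of $q_0$ and $q_1$. Move that much mass from each to their midpoint, which preserves the mean. Jensen's inequality for the new law gives
\[
g(p_1)-p_2\ \ge\ \frac\gamma4\Big[2g\Big(\frac{q_0+q_1}{2}\Big)-g(q_0)-g(q_1)\Big]\ \ge\ c_0\gamma,
\]
since the bracket is a positive continuous function of $\gamma\in[0,1]$. As $(\Phi^{-1})'\ge1$, it follows that $2\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\ge c_0\gamma$. Finally, \eqref{eq:general} gives $\Phi^{-1}(\Acc_j)=\Phi^{-1}(p_j)+O(d^{-1/2})$ once $d$ exceeds an absolute constant. \qed

\end{document}
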